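# Symmetrization and Decoupling of Permutation Sums by Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $S=\sum_{i=1}^n\phi_{i\Pi(i)}$, where $n\ge2$, the $\phi_{ij}$ are independent stochastic processes with finite means, and $\Pi$ is an independent uniform random permutation. Let $S^o$ arise from $S$ by attaching independent random signs to the summands, and $\widetilde S$ by replacing $\Pi$ with a uniform random map. We give short proofs of Dümbgen's (1998) symmetrization and decoupling inequalities in the stronger form

$$\mathbb E\,\Psi(S-\mathbb E S)\ \le\ \begin{cases}\mathbb E\,\Psi(2S^o),\\ \mathbb E\,\Psi(\gamma_n(\widetilde S-\mathbb E S)),\end{cases}\qquad \gamma_n:=\frac1{1-(1-1/n)^{n-1}}\le 2 .$$

Here $\Psi$ is any countable supremum of convex functions of single coordinates. Each inequality comes from one explicit coupling and one application of Jensen's inequality. In this generality both constants are optimal for every $n$.

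**Keywords:** convex order, martingale coupling, Rademacher sequence, random permutation

## 1 Introduction and statement of results

A centered sum of independent processes is dominated, in the convex order, by twice its randomly signed version; see Pollard (1990) for this fact and its uses. Dümbgen (1998) proved an analogue, with a larger constant, for sums along a random permutation. Such sums go back to Hoeffding (1951). They include totals of samples drawn without replacement, linear rank statistics and permutation bridges. This note gives simpler proofs of both of Dümbgen's theorems, and the proofs yield the best constants.

Fix $n\ge2$ and write $[n]:=\{1,\dots,n\}$. The matrix $\Phi=(\phi_{ij})_{i,j\in[n]}$ consists of independent real-valued processes on a set $\mathcal T$ with finite means $\mu_{ij}:=\mathbb E\,\phi_{ij}\in\mathbb R^{\mathcal T}$. Let $\Pi$ be uniform on the permutations of $[n]$, let $\widetilde\Pi$ be uniform on all maps $[n]\to[n]$, and let $\xi$ be uniform on $\{-1,1\}^n$. These four objects are independent. Put

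$$S:=\sum_{i=1}^n\phi_{i\Pi(i)},\qquad S^o:=\sum_{i=1}^n\xi_i\phi_{i\Pi(i)},\qquad \widetilde S:=\sum_{i=1}^n\phi_{i\widetilde\Pi(i)},$$

so that $\mathbb E S=\mathbb E\widetilde S=n^{-1}\sum_{i,j}\mu_{ij}$ and $\mathbb E S^o=0$. The test functions are

$$\Psi(x):=\sup_{t\in\mathcal T_o}\psi_t(x(t)),$$

where $\mathcal T_o\subset\mathcal T$ is countable and nonempty, and each $\psi_t:\mathbb R\to\,]-\infty,\infty]$ is convex. We write $\Psi_{\rm s}(x):=(\Psi(x)+\Psi(-x))/2$. The symmetrization inequality reads as follows.

**Theorem 1.** *For every $\kappa\ge2$,*

$$\mathbb E\,\Psi(S-\mathbb E S)\ \le\ \mathbb E\,\Psi(\kappa S^o).$$

Theorem 1 of Dümbgen (1998) is the case $\kappa=\kappa_o:=2(n/\lfloor n/2\rfloor+1)\ge6$. The proof there symmetrizes the difference of two half sums by swaps within fixed pairs. It then corrects for the unequal conditional means of the half sums, and finally averages over all choices of a half. We also use swaps, but we draw the signs first and pair only the indices with a negative sign. This exhibits $S-\mathbb E S$ as a conditional expectation of a copy of $2S^o$, so that no splitting or correction is needed.

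The same device gives the decoupling inequality. Let

$$\gamma_n:=\bigl(1-(1-1/n)^{n-1}\bigr)^{-1}.$$

Then $\gamma_n\le2$ by Bernoulli's inequality, and $\gamma_n\to e/(e-1)$ as $n\to\infty$.

**Theorem 2.** *For every $\gamma\ge\gamma_n$,*

$$\mathbb E\,\Psi(S-\mathbb E S)\ \le\ \mathbb E\,\Psi(\gamma(\widetilde S-\mathbb E S)).$$

*For $\gamma\ge2\gamma_n$ this also holds with $\Psi_{\rm s}$ in place of $\Psi$ on the right-hand side.*

Theorem 2 of Dümbgen (1998) is the second assertion with $\gamma=2\kappa_o/(1-(1-1/n)^n)\ge12$. It is derived there from the symmetrization inequality, by choosing a random representative in each level set of $\widetilde\Pi$ and removing the signs afterwards. We borrow the random representatives, but use neither signs nor Theorem 1.

The strategy of proving convex domination by a martingale coupling is well known. Luh and Pippenger (2011) used it to reprove Hoeffding's (1963) comparison of sampling with and without replacement; see also Ben-Hamou, Peres and Salez (2016). Their couplings, like our second one, keep track of first occurrences in a sample drawn with replacement. Related symmetrization results were obtained by Tolstikhin, Zhivotovskiy and Blanchard (2015) for expected suprema under sampling without replacement. Zou, Xu, Ding and Han (2026, Lemma 3.1) treat exponential moments of real permutation sums, with Gaussian multipliers and the constant $2\sqrt3$. For general $\Phi$ and $\Psi$ we know of no earlier proof other than Dümbgen's.

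Two examples show that the couplings lose nothing in the constants.

**Proposition 1.** *Let $n\ge2$. For each $\kappa\in[0,2[$ there is a counterexample to the inequality of Theorem 1, and for each $\gamma\in[0,\gamma_n[$ there is one to the first inequality of Theorem 2. In both cases $\mathcal T$ can be taken finite, with $\Psi(x)=\|x\|:=\max_{t\in\mathcal T}|x(t)|$.*

Dümbgen (1998) conjectured that his decoupling inequality holds with $\gamma=1$. For fixed $n$ this is already excluded by Hoeffding's (1951) variance formula, which gives $\operatorname{Var}S=\frac n{n-1}\operatorname{Var}\widetilde S$ for a fixed real matrix with vanishing row and column sums. Since $\Psi_{\rm s}=\Psi$ for a norm, Proposition 1 also excludes constants tending to one as $n\to\infty$.

## 2 Proofs

The only tool is Jensen's inequality, in the following form. All expectations below exist in $]-\infty,\infty]$, because each $\psi_t$ has an affine minorant.

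**Lemma 1.** *If $Z$ is a process on $\mathcal T$ with finite mean and $\mathcal F$ is a $\sigma$-field of events, then*

$$\mathbb E\,\Psi(\mathbb E(Z\mid\mathcal F))\ \le\ \mathbb E\,\Psi(Z).$$

**Proof.** We may assume that the right-hand side is finite. Then for $t\in\mathcal T_o$ the variable $Z(t)$ lies almost surely in the interval $\{\psi_t<\infty\}$. Jensen's inequality on this interval gives $\psi_t(\mathbb E(Z(t)\mid\mathcal F))\le\mathbb E(\Psi(Z)\mid\mathcal F)$ almost surely. Take the supremum over the countable set $\mathcal T_o$ and integrate. $\Box$

If $W$ is a centered process, then $\Psi(0)\le\mathbb E\,\Psi(\pm W)$ by Lemma 1. Hence $\Psi(\lambda W)\le\lambda\Psi(W)+(1-\lambda)\Psi(0)$ yields

$$\mathbb E\,\Psi(\lambda W)\le\mathbb E\,\Psi(W)\quad(0<\lambda<1),\qquad \mathbb E\,\Psi(W/2)\le\mathbb E\,\Psi_{\rm s}(W).$$

So it suffices to prove Theorem 1 for $\kappa=2$ and the first assertion of Theorem 2 for $\gamma=\gamma_n$.

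Both couplings keep the summands of $S$ outside a random set $D\subset[n]$ and redraw those inside $D$. The new columns are specified by a random map $\sigma:[n]\to[n]$ with $\sigma(i)=i$ for $i\notin D$. The pair $(D,\sigma)$ will be generated from $\xi$ or $\widetilde\Pi$ and auxiliary randomness, all independent of $(\Phi,\Pi)$.

As in classical symmetrization, let $\Phi'$ be a copy of $\Phi$, independent of everything else. Define $\phi^*_{ij}:=\phi'_{ij}$ for $i\in D$ and $\phi^*_{ij}:=\phi_{ij}$ for $i\notin D$. Given $(\Pi,\widetilde\Pi,\xi,D,\sigma)$, the matrix $\Phi^*$ has the law of $\Phi$. Thus

$$\Phi^*\ \text{is a copy of }\Phi,\ \text{independent of }(\Pi,\xi,\sigma).\tag{1}$$

The new summands are

$$Y_i:=\phi^*_{i\,\Pi(\sigma(i))}.$$

**Lemma 2.** *Suppose that the law of $(D,\sigma)$ is invariant under relabelling of $[n]$, and that for some $r$ and all $i$,*

$$\mathbb P\{i\in D\}=r,\qquad \mathbb P\{i\in D,\ \sigma(i)=i\}=r/n.\tag{2}$$

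*Then*

$$\mathbb E\Big(\sum_{i\notin D}Y_i\Bigm|\Phi,\Pi\Big)=(1-r)S,\qquad \mathbb E\Big(\sum_{i\in D}Y_i\Bigm|\Phi,\Pi\Big)=r\,\mathbb E S.$$

**Proof.** The first identity holds because $Y_i=\phi_{i\Pi(i)}$ for $i\notin D$. By invariance, $\mathbb P\{i\in D,\sigma(i)=j\}$ is the same for all $j\ne i$. By (2) it therefore equals $r/n$ for every $j\in[n]$. So the second conditional expectation is $(r/n)\sum_{i,j}\mu_{i\Pi(j)}=r\,\mathbb E S$. $\Box$

**Proof of Theorem 1.** Let $D:=\{i:\xi_i=-1\}$. Split $D$ uniformly at random into pairs, with one point left over if $\#D$ is odd. Let $\sigma$ swap the two points of each pair and fix all other points of $[n]$.

This construction is invariant under relabelling. The set $D$ contains one fixed point of $\sigma$ if $\#D$ is odd, which has probability $1/2$, and none otherwise. Hence (2) holds with $r=1/2$.

Since $\sigma$ is a permutation, $\Pi\circ\sigma$ is a uniform permutation conditionally on $(\xi,\sigma)$. Together with (1), this shows that $Z:=\sum_i\xi_iY_i$ is distributed as $S^o$. By Lemma 2,

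$$\mathbb E(2Z\mid\Phi,\Pi)=S-\mathbb E S,$$

and Lemma 1 completes the proof. $\Box$

**Proof of Theorem 2.** Arrange $[n]$ in an independent, uniformly random order. Let $\sigma(i)$ be the first index $j$ in this order with $\widetilde\Pi(j)=\widetilde\Pi(i)$. Let $D$ consist of the last index and all $i$ with $\sigma(i)\ne i$.

Again the construction is invariant under relabelling. We check (2) with $r:=(1-1/n)^{n-1}$. The number $n-\#D$ counts the distinct values of $\widetilde\Pi$ at the first $n-1$ indices. Its mean is $n(1-r)$, so $\mathbb P\{i\in D\}=r$. The event $\{i\in D,\sigma(i)=i\}$ says that $i$ comes last and that $\widetilde\Pi(j)\ne\widetilde\Pi(i)$ for all $j\ne i$. Its probability is $r/n$.

The maps $\sigma$ and $\widetilde\Pi$ have the same level sets. Thus $\sigma=\tau\circ\widetilde\Pi$ for a permutation $\tau$ which may be chosen as a function of $(\widetilde\Pi,\sigma)$. Given $(\widetilde\Pi,\sigma)$, the permutation $\Pi\circ\tau$ is uniform, whence

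$$\Pi\circ\sigma\ =_{\mathcal L}\ \Pi\circ\widetilde\Pi\ =_{\mathcal L}\ \widetilde\Pi.$$

Together with (1), this shows that $Z:=\sum_iY_i$ is distributed as $\widetilde S$. By Lemma 2, $\mathbb E(Z\mid\Phi,\Pi)=(1-r)S+r\,\mathbb E S$, that is,

$$\mathbb E\bigl(\gamma_n(Z-\mathbb E S)\bigm|\Phi,\Pi\bigr)=S-\mathbb E S.$$

Now apply Lemma 1. $\Box$

**Proof of Proposition 1.** *Symmetrization:* Let $\mathcal T=[m]$ with $m\ge2$, and let $U_1,\dots,U_n$ be independent and uniform on $\mathcal T$. Put $\phi_{1j}(t):=2\cdot1\{U_j=t\}-1$ and $\phi_{ij}:=0$ for $i>1$. Then $\|S^o\|=1$ and $\|S-\mathbb E S\|=2-2/m$. The latter exceeds any given $\kappa<2$ for large $m$.

*Decoupling:* Let $\mathcal T$ be the set of permutations of $[n]$, and put $\phi_{ij}(t):=1\{t(i)=j\}$. Then $\mathbb E S\equiv1$. For a map $f:[n]\to[n]$ with $N(f)$ distinct values, consider

$$x_f(t):=\sum_{i=1}^n\phi_{if(i)}(t)=\#\{i:t(i)=f(i)\}.$$

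A permutation agrees with $f$ at no more than one point of each level set of $f$, and some permutation agrees with $f$ at one point of each. So $x_f$ is nonnegative with maximum $N(f)$. Moreover $x_f\equiv1$ if $N(f)=1$. In all cases, therefore, $\|x_f-1\|=N(f)-1$. Taking $f=\Pi$ and $f=\widetilde\Pi$ gives

$$\|S-\mathbb E S\|=n-1,\qquad \mathbb E\,\|\widetilde S-\mathbb E S\|=n\bigl(1-(1-1/n)^n\bigr)-1=\frac{n-1}{\gamma_n}.\qquad\Box$$
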